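# Depthwise Transfer in ReLU Residual Networks without Branch Scaling: A Stochastic Limit of Training at Proportional Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling residual branches by $1/\sqrt{\text{depth}}$ leads to deterministic kernels at large width and depth. Bordelon et al. (2023) asked whether the training dynamics of residual networks *without* this factor have a stochastic limit. We prove that they do for Gaussian-initialized ReLU networks with two-layer blocks, when the depth $L$ is proportional to the width. We scale the inputs by $L^{-1}$ around a common bias, the centered output by $L^{3/2}$, and the $\mu$P learning rate by $L^{-4}$. All block weights are trained by SGD on a fixed number of examples with linearly independent inputs, while the read-in and readout stay fixed. The predictions and the feature, gradient and tangent kernels then converge jointly in law. The limit consists of one forward and one backward finite-dimensional SDE, reweighted by an explicit exponential. It holds at every positive depth-to-width ratio and every learning rate, and its feature kernel depends on the labels. As a consequence, hyperparameters tuned on a bounded continuous criterion transfer across sizes at a fixed ratio. The proof rests on an exact, volume-preserving change of variables that turns a whole training run into a single forward pass of an untrained network.

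## 1 Introduction

Hyperparameters can be reused across model sizes when the models approximate a common limit. For residual networks of width $N$ and depth $L$, Bordelon et al. (2023) and Yang et al. (2023) obtain such a limit by combining $\mu$P with a factor $1/\sqrt L$ on each branch. Every block is then close to the identity, and the kernels concentrate.

Without that factor, each block changes the representation by order one. Kernel fluctuations of size $N^{-1/2}$ accumulate over the layers, so the kernels remain random when $L/N\to r>0$. This regime is well studied at initialization (Hanin & Nica, 2019; Li et al., 2021; 2022). Training is harder for two reasons:

- After one gradient step, the forward pass at a given layer depends on the weights of all later layers, so it is no longer a Markov chain in depth.
- For ReLU, this dependence passes through discontinuous gates.

Bordelon et al. (2023, Section 6) leave the following problem open.

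**Question: *Do the kernels of a residual network without the $1/\sqrt L$ factor have a stochastic limit during training?***

We answer affirmatively for ReLU networks with two-layer blocks and fixed read-in and readout, under the scalings of Table 1. The number of examples is arbitrary but fixed, and their inputs must be linearly independent. Our contributions in this setting are as follows.

- We prove an exact identity at finite size. A training run is a forward pass of an untrained network, up to an explicit change of Gaussian density (Proposition 1).
- We prove that the predictions and kernels converge as $L/N\to r\in(0,\infty)$, and we identify their joint limit law (Theorem 2). There is no expansion in $r$ or in the learning rate. The activation is the unmodified ReLU, and no noise or clipping is added.
- We show that the limit learns features (Proposition 3), and that hyperparameters transfer at fixed $r$ (Corollary 4).

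Section 2 defines the model and Section 3 states the results. Section 4 reviews related work, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Framework for Training without Branch Scaling

For $v,v'\in\mathbb R^N$ write $\langle v,v'\rangle=v\cdot v'/N$, $|v|^2=\langle v,v\rangle$ and $v\otimes v'=vv'^\top/N$. For families of column vectors, $\langle u,g\rangle=u^\top g/N$.

Fix $\alpha\ge0$ and $\beta>0$ with $\alpha^2+\beta^2=1$, and let $\phi=\sqrt2\max(\cdot,0)$, with $\phi'(0)=0$. The network is

$$
h^0(x)=\bar h+\frac1L Ex,\qquad h^{\ell+1}=\alpha h^\ell+\beta V^\ell\phi(W^\ell h^\ell),\qquad f(x)=\frac{L^{3/2}}{\gamma_0}\big\langle w,\,h^L(x)-h^L_0\big\rangle. \tag{1}
$$

The entries of $\bar h,E,w$ are $\mathcal N(0,1)$, those of the $N\times N$ matrices $W^\ell,V^\ell$ are $\mathcal N(0,1/N)$, and all are independent. The vector $h_0^L$ is $h^L(0)$ at initialization, so it acts as a constant output bias.

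For $\alpha>0$, the vectors $\alpha^{-\ell}h^\ell$ obey the usual recursion $h\mapsto h+(\beta/\alpha)V\phi(Wh)$. Its branch multiplier does not depend on $L$.

| | $\mu$P $+\,1/\sqrt L$ | This work |
|---|---|---|
| Branch scale | $(LN)^{-1/2}$ | $N^{-1/2}$ |
| Input scale | $1$ | $L^{-1}$, with a bias |
| Output scale $\gamma$ | $\gamma_0N^{1/2}$ | $\gamma_0N^{1/2}L^{-3/2}$ |
| Learning rate | $\eta_0\gamma_0^2N$ | $\eta_0\gamma_0^2NL^{-4}$ |

*Table 1: The two parameterizations, written for weights of unit variance.*

**Training.** We train $\theta=(W^\ell,V^\ell)_{\ell<L}$. A run consists of $P$ *passes* on deterministic examples $(x_a,y_a)$. Pass $a$ uses the weights

$$
\theta(a)=\theta+\gamma_0^2L^{-4}\sum_{1\le b<a}\eta_{ba}\,\Delta_b\,\nabla_\theta f(x_b;\theta(b)),\qquad \Delta_b=-\partial_f\mathcal L(f_b,y_b). \tag{2}
$$

Here $f_b=f(x_b;\theta(b))$, and the loss $\mathcal L$ is $C^2$ in $f$. Suitable tables $(\eta_{ba})$ give minibatch SGD, schedules and momentum. A held-out example $b$ has $\eta_{ba}=0$ for all $a$. We set $\eta_{ba}=0$ unless $1\le b<a$, and we add a forward pass $0$ with $x_0=0$ and $\theta(0)=\theta$.

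**Assumption.** $P$ is fixed, $x_1,\dots,x_P$ are linearly independent, and $L/N\to r\in(0,\infty)$.

Only the Gram matrix of the inputs matters, and it may be arbitrarily ill-conditioned. A repeated example is covered if each presentation carries its own extra coordinate of any fixed nonzero size.

**Order parameters.** Let $h_a^\ell$ be the hidden state in pass $a$, and let $g_a^\ell=N\,\partial\langle w,h_a^L\rangle/\partial h_a^\ell$. The features are

$$
u_0^\ell=h_0^\ell,\qquad u_a^\ell=L(h_a^\ell-h_0^\ell)\quad(a\ge1).
$$

With $n=P+1$, define

$$
H^\ell=\langle u^\ell,u^\ell\rangle\in\mathbb R^{n\times n},\qquad G^\ell=\langle g^\ell,g^\ell\rangle\in\mathbb R^{P\times P},\qquad M^\ell=\sqrt L\,\langle u^\ell,g^\ell\rangle\in\mathbb R^{n\times P}.
$$

We interpolate these linearly in the layer time $\tau=\ell/L$. The tangent kernel is

$$
K_{bc}=\gamma_0^2L^{-4}\,\nabla f(x_b;\theta(b))\cdot\nabla f(x_c;\theta(c)).
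$$

Each index carries both an input and a training time.

## 3 Convergence to the Stochastic Limit

### 3.1 Primer: Training as a Change of Variables

Let $\mathcal W$ be one of the trained matrices. Write $\mathcal W(a)$ for its value in pass $a$, and $\iota_a$ for the vector it multiplies in that pass. If $\iota_0,\dots,\iota_P$ are linearly independent, there is a unique matrix $\mathcal W'$ with

$$
\mathcal W'\iota_a=\mathcal W(a)\iota_a\quad(0\le a\le P),\qquad \mathcal W'=\mathcal W\ \text{ on }\{\iota_0,\dots,\iota_P\}^\perp .
$$

We call the resulting weights $\theta'$ the *planted* network. By construction, this one network reproduces every forward pass of the run.

Let $\mathcal D$ be the set of $\theta$ for which the independence holds at every matrix. Let $\mathcal D'$ be the set of $\theta'$ for which it holds when $\theta'$ is evaluated without training.

**Proposition 1.** *Fix $N,L,\bar h,E,w$. The map $\theta\mapsto\theta'$ is a bijection $\mathcal D\to\mathcal D'$ that preserves Lebesgue measure. Let $\mathbb P$ be the law under which $\theta$ has the Gaussian initialization, and $\mathbb Q$ the law under which $\theta'$ has it. Then for $F\ge0$,*

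$$
\mathbb E_{\mathbb P}[F(\theta');\mathcal D]=\mathbb E_{\mathbb Q}[F(\theta')e^{\Lambda_N};\mathcal D'],\qquad \Lambda_N=\tfrac N2\big(\|\theta'\|_F^2-\|\theta\|_F^2\big). \tag{3}
$$

Under $\mathbb Q$, one forward sweep computes the features at all training times. One backward sweep then computes all the gradients. Each sweep can be analyzed by martingale methods.

### 3.2 The Limit Equations

Two passes differ by an angle of order $1/L$, so they disagree on about $N/L$ gates per block. The following coefficients record the effect of these gates.

For a positive definite $H$ indexed by $0,\dots,P$, let $Z$ be a centered Gaussian vector with covariance $H^\perp_{ab}=H_{ab}-H_{a0}H_{b0}/H_{00}$. In particular $Z_0=0$. Set

$$
\vartheta_{ab}=\sqrt{\mathbb E(Z_a-Z_b)^2/H_{00}},\qquad \Gamma_{ab}=\frac{H_{00}}{3\pi}\big(\vartheta_{ab}^3-\vartheta_{a0}^3-\vartheta_{b0}^3\big).
$$

With $\chi_a(z)=\phi(z+Z_a)-\phi(z)$ and $\epsilon_{ab}(z)=\phi'(z+Z_b)Z_a-\chi_a(z)$, set

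$$
\Theta_{ab,c}=\frac{\mathbb E\int_{\mathbb R}\epsilon_{ab}\chi_c\,dz}{\sqrt{2\pi H_{00}}},\qquad \Omega_{ab,cd}=\frac{\mathbb E\int_{\mathbb R}\epsilon_{ab}\epsilon_{cd}\,dz}{\sqrt{2\pi H_{00}}},\qquad \kappa=2\alpha^2\beta^2+3\beta^4 .
$$

Let $B,B'$ be symmetric matrix Brownian motions, each with $d[B_{ab},B_{cd}]=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})d\tau$. Let $B_*$ be a scalar Brownian motion, and take the three independent. We build a reference law $\mathsf Q$ in three steps.

**1. Forward equation.** Start from $\mathsf H(0)=\operatorname{diag}\big(1,(x_a\cdot x_b)_{a,b\ge1}\big)$, and let

$$
d\mathsf H=\beta^2\Gamma(\mathsf H)\,d\tau+\sqrt{r\kappa}\,\mathsf H^{1/2}dB\,\mathsf H^{1/2},\qquad S(\tau)=e^{\beta^2\sqrt r B_*(\tau)-\beta^4r\tau/2}. \tag{4}
$$

**2. Predictions.** Draw $m\sim\mathcal N(0,rS(1)\mathsf H(1))$ and put $\mathsf f_a=m_a/\gamma_0$ for $a\ge1$. Compute $\Delta_b$ from $\mathsf f_b$, and define the $P\times n$ matrix

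$$
A_{ba}(\tau)=2\beta^2\gamma_0\,\eta_{ba}\,\Delta_b\,\mathsf H_{00}(\tau).
$$

**3. Backward equations.** In the time $s=1-\tau$, start from $\mathsf G=S(1)\mathbf 1\mathbf 1^\top$ and $\mathsf M=m\mathbf 1^\top$. With coefficients evaluated at $\mathsf H(\tau)$, solve

$$
\begin{aligned}
d\mathsf G&=\Big[\kappa\big(\mathsf M^\top\mathsf H^{-1}\mathsf M-rn\,\mathsf G\big)-\frac{\beta^2}{\pi}\,\vartheta\circ\mathsf G\Big]ds+\sqrt{r\kappa}\,\mathsf G^{1/2}dB'\,\mathsf G^{1/2},\\
d\mathsf M_{ab}&=\Big[\beta^2\sum_c\Theta_{ab,c}(\mathsf H^{-1}\mathsf M)_{cb}-(A^\top\mathsf G)_{ab}\Big]ds+d\mathsf N_{ab}.
\end{aligned}\tag{5}
$$

Here $\circ$ is the entrywise product. The process $\mathsf N$ is a continuous local martingale orthogonal to $B'$, with

$$
d[\mathsf N_{ab},\mathsf N_{cd}]=r\beta^2\Omega_{ab,cd}\mathsf G_{bd}\,ds .
$$

Since $\mathsf G$ starts at rank one, we specify the solution as the limit in law, up to explosion, of the unique solutions with $\mathbf 1\mathbf 1^\top$ replaced by $\mathbf 1\mathbf 1^\top+\varepsilon I$. Appendix C shows that this limit exists as $\varepsilon\downarrow0$ and solves (5).

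Finally, reweight the reference law:

$$
d\mathsf P=e^{\Lambda}\,\mathbf 1\{\text{(5) does not explode on }[0,1]\}\,d\mathsf Q,\qquad \Lambda=\frac1r\int_0^1\operatorname{tr}\big(A\,\mathsf H^{-1}\mathsf M\big)\,d\tau. \tag{6}
$$

**Theorem 2.** *Consider (1)–(2) under the Assumption. Then $\mathsf P$ is a probability measure, and*

$$
\big(H,\ G,\ M,\ (f_a)_{a\le P},\ K\big)\ \Longrightarrow\ \Big(S\mathsf H,\ \ \mathsf G/S,\ \ \mathsf M,\ \ \mathsf f,\ \ 2\beta^2\!\int_0^1\mathsf H_{00}\,\mathsf G\,d\tau\Big)\quad\text{under }\mathsf P .
$$

*The convergence is joint, in the uniform topology on paths. It also holds if $\gamma_0$ and $(\eta_{ba})$ depend on $N$ and converge, with $\lim\gamma_0>0$.*

Training enters only through $A$, once as a drift and once as a weight. Because $\mathsf P\ll\mathsf Q$, the kernels keep their Brownian roughness in depth throughout training. The terms $\Gamma,\vartheta,\Theta,\Omega$ all come from the ReLU, so the nonlinearity survives in the limit.

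### 3.3 Feature Learning and Hyperparameter Transfer

In a lazy limit, the law of the feature kernel is independent of the labels. Here a single step can move it arbitrarily far.

**Proposition 3.** *Take $P=2$, the squared loss and $\eta_{12}>0$. Write $H=S\mathsf H$ for the limiting feature kernel. For every $R$,*

$$
\mathsf P\Big(\sup_\tau\big(\|H(\tau)\|+\|H(\tau)^{-1}\|\big)\le R\Big)\longrightarrow0\qquad\text{as }|y_1|\to\infty .
$$

**Corollary 4.** *Let $\lambda=(\gamma_0,(\eta_{ba}))$ range over a compact set with $\gamma_0>0$. Let $\mathcal J_{N,L}(\lambda)$ be the expectation of a bounded continuous function of the predictions, such as a clipped held-out loss. Under the Assumption, $\mathcal J_{N,L}$ converges uniformly to a continuous function $\mathcal J_r$.*

*In particular, suppose that $\lambda_{N,L}$ minimizes $\mathcal J_{N,L}$ up to $o(1)$. Then $\mathcal J_{N',L'}(\lambda_{N,L})-\inf\mathcal J_{N',L'}\to0$ as $N,N'\to\infty$ with $L/N\to r$ and $L'/N'\to r$.*

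## 4 Related Works

**Scaled branches.** Bordelon et al. (2023) derive the training limit of $1/\sqrt L$-scaled networks by dynamical mean field theory, and Yang et al. (2023) study it with tensor programs. Rigorous joint limits during training include Zhang & Hayou (2026) for linear networks, and Chaintron et al. (2026) for two-layer blocks with $1/L$ scaling. These limits have deterministic kernels.

**Proportional depth and width.** Hanin & Nica (2019) estimate moments of the diagonal tangent kernel of ReLU multilayer networks, and of its first update. Their results point to feature learning when $L/N>0$. Li et al. (2021) study the log-Gaussian output of unscaled ReLU ResNets at initialization. Covariance SDEs at initialization are due to Li et al. (2022) and Noci et al. (2023), for activations or attention shaped with the network size.

The closest antecedent of (4) is Li & Nica (2024). They obtain an SDE for the rescaled angle between two inputs in an unshaped ReLU network. Roberts et al. (2022) treat training perturbatively in $L/N$, and Hanin & Zlokapa (2023) treat Bayesian linear networks. We know of no published limit for multi-step training of unshaped ReLU residual networks at positive $L/N$.

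**Learning rates without branch scaling.** Jelassi et al. (2023) and Wu et al. (2026) obtain an $L^{-3/2}$ law from a one-step maximal-update criterion. Our input and output normalizations are different, and we follow the whole run.

**Methods.** The unit Jacobian in Proposition 1 is an instance of the causality principle behind the Martin–Siggia–Rose formalism (Martin et al., 1973). We borrow the word *planting* from Achlioptas & Coja-Oghlan (2008). The passage from $\mathbb Q$ to $\mathbb P$ follows Le Cam's contiguity method. Conditioning Haar matrices on adaptive queries comes from the analysis of message passing (Rangan et al., 2019).

## 5 Discussion

With the scalings of Table 1, ReLU residual networks with two-layer blocks have a training limit even though their branches are unscaled. The depth-to-width ratio remains in the limit as a parameter, and the kernels remain random.

**Limitations.**

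- The number of passes is fixed, and the inputs must be linearly independent.
- The read-in and readout are not trained.
- The proof uses the rotation invariance of two-layer blocks. It does not cover the one-matrix block in the main text of Bordelon et al. (2023).
- The features that move by order one are the rescaled differences $u_a$. The states $h_a$ move by order $1/L$.
- We give no convergence rate and no experiments, and we do not claim transfer between different values of $r$.

**Future Directions.** Exactly repeated inputs lead to a singular initial condition in (4), as do inputs at angles of order one. Both would need a boundary analysis at $\tau=0$. Proposition 1 is exact at every size, so it may also help when the number of examples grows with the width.

## References

- D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
- B. Bordelon, L. Noci, M. Li, B. Hanin, C. Pehlevan. Depthwise hyperparameter transfer in residual networks: dynamics and scaling limit. arXiv:2309.16620, 2023.
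- L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes. arXiv:2603.18168, 2026.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
- B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. arXiv:1909.05989, 2019.
- B. Hanin, A. Zlokapa. Bayesian interpolation with deep linear networks. PNAS, 2023.
- S. Jelassi et al. Depth dependence of $\mu$P learning rates in ReLU MLPs. arXiv:2305.07810, 2023.
- M. Li, M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. TMLR, 2024.
- M. Li, M. Nica, D. Roy. The future is log-Gaussian. NeurIPS, 2021.
- M. Li, M. Nica, D. Roy. The neural covariance SDE. NeurIPS, 2022.
- P. Martin, E. Siggia, H. Rose. Statistical dynamics of classical systems. Phys. Rev. A, 1973.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
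- L. Noci et al. The shaped transformer. arXiv:2306.17759, 2023.
- S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. IEEE Trans. Inf. Theory, 2019.
- D. Roberts, S. Yaida, B. Hanin. *The Principles of Deep Learning Theory*. Cambridge, 2022.
- S. Wu et al. Hyperparameter transfer laws for non-recurrent multi-path neural networks. arXiv:2602.07494, 2026.
- G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor programs VI. arXiv:2310.02244, 2023.
- R. Zhang, S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729, 2026.

# Appendix

Throughout, $L\asymp N$. Constants may depend on $P,r,\beta$ and the data. All estimates are uniform when the hyperparameters range over a compact set with $\gamma_0>0$.

## A The Change of Variables

### A.1 Proof of Proposition 1

Write $D_a^\ell=\operatorname{diag}\phi'(p_a^\ell)$ for the gates. The passes satisfy

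$$
\begin{aligned}
p_a^\ell&=W^\ell(a)h_a^\ell, & h_a^{\ell+1}&=\alpha h_a^\ell+\beta V^\ell(a)D_a^\ell p_a^\ell,\\
v_a^\ell&=\beta D_a^\ell V^\ell(a)^\top g_a^{\ell+1},\qquad & g_a^\ell&=\alpha g_a^{\ell+1}+W^\ell(a)^\top v_a^\ell,
\end{aligned}\tag{7}
$$

with $g_a^L=w$. For each trained matrix, $\mathcal W(a)=\mathcal W+U_a$, where

$$
U_a=L^{-5/2}\gamma_0\sum_{b<a}\eta_{ba}\Delta_b\;\varpi_b\otimes\iota_b . \tag{8}
$$

The pair $(\varpi,\iota)$ is $(v^\ell,h^\ell)$ for $W^\ell$, and $(\beta g^{\ell+1},D^\ell p^\ell)$ for $V^\ell$.

Let $z$ collect all the vectors in (7), and first freeze the gates at arbitrary values. Then (7) is a $C^1$ system $\mathcal R(\theta,z)=0$. Order the unknowns pass by pass, forward and then backward. Each equation gives one unknown in terms of earlier ones, so $\det\partial_z\mathcal R=1$.

For $z$ with independent inputs, define $\Xi(z)$ matrix by matrix: $\Xi\iota_a=U_a\iota_a$ for all $a$, and $\Xi=0$ on the orthogonal complement. Then $\theta'=\theta+\Xi(z)$. Put

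$$
\mathcal R'(\theta',z)=\mathcal R(\theta'-\Xi(z),z).
$$

The identity $(\mathcal W'-\Xi+U_a)\iota_a=\mathcal W'\iota_a$ holds for all such $z$. So the forward equations of $\mathcal R'$ are those of the untrained network $\theta'$. Its backward equations use $(\mathcal W'-\Xi+U_a)^\top\varpi_a$. This involves only forward variables and the vectors $\varpi_b$ at the same matrix.

Thus $\mathcal R'$ is also triangular. Its order is all forward variables, followed by all backward variables in decreasing depth. Hence $\det\partial_z\mathcal R'=1$. Implicit differentiation and the identity $\det(I-XY)=\det(I-YX)$ give

$$
\det\frac{\partial\theta'}{\partial\theta}=\det\big(I-\partial_z\Xi\,(\partial_z\mathcal R)^{-1}\partial_\theta\mathcal R\big)=\frac{\det(\partial_z\mathcal R-\partial_\theta\mathcal R\,\partial_z\Xi)}{\det\partial_z\mathcal R}=\frac{\det\partial_z\mathcal R'}{\det\partial_z\mathcal R}=1 .
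$$

The map is invertible: solve $\mathcal R'=0$ and set $\theta=\theta'-\Xi(z)$.

Now unfreeze the gates. The finitely many gate patterns partition $\mathcal D$. They also partition $\mathcal D'$, since the gates can be read from $\theta'$. On each piece the map agrees with one of the volume-preserving diffeomorphisms above. Taking the ratio of the Gaussian densities gives (3). ∎

**Stopped planting.** We will also use a variant in which the last pass has no backward equations and is planted only up to some matrix. Its later equations are dropped. Suppose that the decision to plant it in a given matrix can be read from the earlier matrices of $\theta'$. Freezing the stopping point together with the gates then proves (3) for this variant.

### A.2 Inserting Rotations

Insert an independent, untrained Haar orthogonal matrix before each block and before the readout. These rotations can be absorbed into $W^\ell,V^\ell,w$ without changing their law, and SGD commutes with this operation. So the law of the order parameters is unchanged. Proposition 1 holds conditionally on the rotations.

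Within a block, $u,g$ denote vectors at its input. The symbols $u^+,g^+$ denote vectors at its output, before the next rotation. We use three standard facts (Rangan et al., 2019; Meckes, 2019).

**(R1)** Suppose a Haar matrix and its transpose have been applied to finitely many adaptively chosen vectors. Given the results, it is determined on the subspace they reveal, and it acts as a uniform isometry on the complement.

**(R2)** Let $g^\perp$ be a uniformly rotated family with bounded Gram matrix $G$. Suppose it lies in a subspace of dimension $N'=N-O(1)$, with projector $\Pi^\perp$. Its law is symmetric under $g^\perp\mapsto-g^\perp$, and

$$
\mathbb E\langle g_b^\perp,Yg_c^\perp\rangle=G_{bc}\operatorname{tr}(\Pi^\perp Y)/N',\qquad \operatorname{Var}\langle g_b^\perp,Yg_c^\perp\rangle\le C\|Y\|_F^2/N^2 .
$$

For symmetric $Y$ of bounded norm, the covariance of the $(b,c)$ and $(d,e)$ forms is

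$$
N^{-1}(G_{bd}G_{ce}+G_{be}G_{cd})\big[\operatorname{tr}Y^2/N-(\operatorname{tr}Y/N)^2\big]+o(N^{-1}).
$$

**(R3)** A function of such a family that is $C$-Lipschitz for $|\cdot|$ is sub-Gaussian about its mean, with variance proxy $C'/N$.

We also use the following form of diffusion approximation (Ethier & Kurtz, 1986, Section 7.4). Consider adapted chains stopped on leaving a compact set, with convergent initial laws. Suppose that:

- their summed conditional means and covariances agree uniformly, up to $o_P(1)$, with integrals of continuous coefficients;
- their summed fourth moments tend to zero.

Then the chains are tight, and every limit solves the corresponding stopped martingale problem.

## B The Forward Sweep

In Appendices B and C we work under $\mathbb Q$, and $W,V$ denote planted matrices.

### B.1 One Block

Given the input $u$, set $Z=Wu$. Its rows are i.i.d. $\mathcal N(0,H)$. Define

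$$
X_0=\phi(p_0),\qquad X_a=L\big(\phi(p_a)-\phi(p_0)\big),\qquad \Phi=\langle X,X\rangle ,
$$

so that $u^+=\alpha u+\beta VX$. Define also

$$
J_b=\alpha I+\beta VD_bW,\qquad t_{bc}=\operatorname{tr}(J_bJ_c^\top)/N,\qquad t=t_{00},\qquad e_{ab}=D_bZ_a-X_a .
$$

Then

$$
J_bu_a=u_a^++\beta Ve_{ab}. \tag{9}
$$

Let $\nu_*$ be the number of units on which the gates $D_0,\dots,D_P$ disagree. Let $\nu_a=\sum_i(1+L^2p_{a,i}^2)^{-1}$.

**Lemma 5.** *The following hold uniformly for $H$ in a compact set of positive definite matrices.*

*(a) We have $\mathbb EH^+=H+\beta^2\Gamma/L+o(1/L)$ and $\mathbb Et=1$. Both $H^+-H$ and $t-1$ are $O(N^{-1/2})$ in every $L^k$. Moreover,*

$$
N\operatorname{Cov}(H^+_{ab},H^+_{cd})\to\kappa(H_{ac}H_{bd}+H_{ad}H_{bc})+\beta^4H_{ab}H_{cd},
$$

$$
N\operatorname{Cov}(H^+,t)\to\beta^4H,\qquad N\operatorname{Var}t\to\beta^4 .
$$

*(b) The quantities*

$$
t_{bc}-t,\qquad \langle Ve_{ab},u_c^+\rangle,\qquad \langle Ve_{ab},Ve_{cd}\rangle,\qquad |e_{ab}|^2,\qquad \nu_*/N,\qquad \nu_a/N
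$$

*are $O(1/N)$ in every $L^k$. Up to $o(1/L)$, the first three have means $-\beta^2\vartheta_{bc}/(\pi L)$, $\beta\Theta_{ab,c}/L$ and $\Omega_{ab,cd}/L$. Also $\mathbb E\nu_a/N\le 2/(L|h_a|)$.*

*(c) For large $N$, with probability at least $1-N^{-2}$ the block is **good**. This means that $\|W\|,\|V\|\le3$, that the quantities in (b) are at most $N^{-3/4}$ in absolute value, and that the following hold within $N^{-1/4}$:*

$$
\Phi\approx H,\qquad H^+\approx H,\qquad \langle VX,u^+\rangle\approx\beta H,\qquad \langle J_b^\top u^+,J_c^\top u^+\rangle\approx(1+\kappa)H,
$$

$$
t\approx1,\qquad \operatorname{tr}(VD_0^2V^\top)/N\approx1,\qquad \operatorname{tr}\big[(J_0J_0^\top)^2\big]/N\approx1+\kappa .
$$

*Proof.* The gates of unit $i$ agree, and $e_{ab,i}=0$, unless $|Z_{i0}|\le\max_{a\ge1}|Z_{ia}|/L$. Also $|e_{ab,i}|\le C\max_a|Z_{ia}|$. Hence every moment of $e_{ab,i}$ is $O(1/L)$.

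**(a)** Let $\psi_{ab}$ be the angle between $h_a$ and $h_b$. It equals $\vartheta_{ab}/L+O(L^{-2})$. The formula of Cho & Saul (2009) gives

$$
\mathbb E\langle\phi(p_a),\phi(p_b)\rangle=\langle h_a,h_b\rangle+|h_a||h_b|\,(\sin\psi_{ab}-\psi_{ab}\cos\psi_{ab})/\pi .
$$

Since $\sin\psi-\psi\cos\psi=\psi^3/3+O(\psi^5)$, we get $\mathbb E\Phi=H+\Gamma/L+o(1/L)$. Given $W$, the rows of $VX$ are i.i.d. $\mathcal N(0,\Phi)$, so $\mathbb EH^+=\alpha^2H+\beta^2\mathbb E\Phi$.

For the covariances we may replace $X$ by $D_0Z$. Write $D_{0,i}^2=1+\operatorname{sgn}Z_{i0}$, and let $\bar s$ be the average of these signs. Put $T=H_{ac}H_{bd}+H_{ad}H_{bc}$. Symmetry and Wick's formula give

$$
N\operatorname{Cov}(\Phi_{ab},\Phi_{cd})\to2T+H_{ab}H_{cd},\qquad N\operatorname{Cov}(\Phi,\bar s)\to H .
$$

The randomness of $V$ adds $(2\alpha^2\beta^2+\beta^4)T$ to $N\operatorname{Cov}(H^+_{ab},H^+_{cd})$.

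Given $W$, the variable $t$ is within $O(1/N)$ of $\alpha^2+\beta^2N^{-1}\sum_iD_{0,i}^2\|W_i\|^2$. Row norms are independent of row directions. So $t=1+\beta^2\bar s+O(1/N)$ in every $L^k$, and (a) follows.

**(b)** Rosenthal's inequality gives the moment bounds for $\nu_*$, $\nu_a$ and $\langle|e|,|X|+|e|\rangle$. Since $J_b-J_0$ has rank at most $\nu_*$, we have

$$
|t_{bc}-t|\le C(1+\|V\|\|W\|)^2\nu_*/N .
$$

Given $W$, the two inner products have means $\beta\langle e_{ab},X_c\rangle$ and $\langle e_{ab},e_{cd}\rangle$. Their fluctuations are of order $\max|e|/\sqrt N=O(1/N)$.

Substituting $Z_{i0}=z/L$ and using dominated convergence gives $L\,\mathbb Ee_{ab,i}X_{ci}\to\Theta_{ab,c}$ and $L\,\mathbb Ee_{ab,i}e_{cd,i}\to\Omega_{ab,cd}$. Finally $\mathbb Et_{bc}=1-\beta^2\psi_{bc}/\pi$. The bound on $\mathbb E\nu_a$ follows by bounding the Gaussian density.

**(c)** Only the two statements involving $\kappa$ require a computation. Conditioning $V$ on $VX$ gives

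$$
V^\top u^+=\beta X+\zeta+O(N^{-1/2}),
$$

where $\zeta$ has fresh $\mathcal N(0,H)$ rows. The family $D_b(\beta X+\zeta)$ has Gram matrix close to $(1+2\beta^2)H$, and its overlap with $Z$ is close to $\beta H$. Conditioning $W$ on $Z$ then gives

$$
J_b^\top u^+=\alpha u^++\beta^2u+\beta\zeta'+O(N^{-1/2}),
$$

where $\zeta'$ has fresh $\mathcal N(0,(1+2\beta^2)H)$ rows. The Gram matrix is therefore close to

$$
\big[\alpha^2+2\alpha^2\beta^2+\beta^4+\beta^2(1+2\beta^2)\big]H=(1+\kappa)H .
$$

Changing $b$ alters only $\nu_*$ rows of $D_b$.

Now append $(\xi,W\xi,D_0W\xi,J_0\xi)$ to $(u,Z,X,u^+)$, with $\xi$ an independent standard Gaussian vector. The same computation gives $|J_0^\top J_0\xi|^2\approx1+\kappa$. This quadratic form concentrates around $\operatorname{tr}[(J_0J_0^\top)^2]/N$.

All errors above are averages of independent terms with bounded moments, or Gaussian linear and quadratic forms. Markov's inequality with a high moment gives the stated probability. ∎

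### B.2 The Forward Limit

Put $S_\ell=\prod_{j<\ell}t_j$, where $t_j$ is the value of $t$ in block $j$.

**Lemma 6.** *Equation (4) has a unique global positive definite solution. For some $\varepsilon_0>0$ and every $a$,*

$$
\mathbb E\exp\Big(\varepsilon_0\int_0^1\vartheta_{a0}^2\,d\tau\Big)<\infty .
$$

*Under $\mathbb Q$ we have $(H^\ell,S_\ell)\Rightarrow(S\mathsf H,S)$, and all blocks are good with probability tending to one. If $c_\ell$ is any quantity in Lemma 5(b), then $N\sum_\ell c_\ell^2$ is tight and*

$$
\max_\ell\Big|\sum_{j<\ell}\big(c_j-\mathbb E[c_j\mid u^j]\big)\Big|\to0\quad\text{in probability}. \tag{10}
$$

*Proof.* The coefficients of (4) are smooth on the positive definite cone. The entry $\mathsf H_{00}$ is a geometric Brownian motion. Since $\Gamma_{aa}\le0$, the trace is a nonnegative local supermartingale, so it does not explode.

Expand $\mathbb E\langle X,X\rangle$ using $X_a=D_0Z_a-e_{a0}$. Regressing $Z_b$ on $(Z_0,Z_a)$ gives $L\,\mathbb E\langle e_{a0},D_0Z_b\rangle\to\vartheta_{a0}H^\perp_{ab}/\pi$. Therefore

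$$
\Gamma_{ab}=\Omega_{a0,b0}-(\vartheta_{a0}+\vartheta_{b0})H^\perp_{ab}/\pi .
$$

The first matrix is positive semidefinite, so $\operatorname{tr}(H^{-1}\Gamma)\ge-\frac2\pi\sum_a\vartheta_{a0}$. Thus $\log\det\mathsf H$ has constant quadratic variation rate and a drift bounded below along each path. It cannot reach $-\infty$.

The noise in the $\{0,a\}$ submatrix is invariant under triangular congruences. These act transitively and multiply $\vartheta=\vartheta_{a0}$ by a constant. Hence, for constants $c_1,c_2$ and a scalar Brownian motion $\tilde B$,

$$
d\vartheta=\big(-\tfrac{\beta^2}{3\pi}\vartheta^2+c_1\vartheta\big)d\tau+c_2\vartheta\,d\tilde B .
$$

It follows that $\frac{\beta^2}{6\pi}\int\vartheta^2\le C+c_2\int\vartheta\,d\tilde B$. The exponential supermartingale of a small multiple of the last integral gives the moment bound.

Lemma 5(a) and diffusion approximation identify the limit of the Markov chain $(H^\ell,S_\ell)$. Itô's formula and the homogeneity of $\Gamma$ show that $H/S$ solves (4). The remaining claims follow from Lemma 5(b,c) and Doob's inequality, after stopping on compact sets. ∎

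## C The Backward Sweep

The *environment* consists of all Gaussian weights and all vectors of the forward sweep. Given it, $m=\sqrt L\langle u^L,w\rangle$ and the $\Delta_b$ are fixed. Since $w$ is independent of $u^L$, the vector $m$ has the limit law stated in Section 3.2.

Call a bounded continuous function of $(H,S,m,G,M,K,\Lambda_N)$ *local* if it vanishes when $\sup_\tau(\|G\|+\|M\|)$ is large enough.

**Lemma 7.**

*(a) For every local $F$, the expectation $\mathbb E_{\mathbb Q}F$ converges to its counterpart under $\mathsf Q$, with exploding paths contributing zero.*

*(b) For every $R_0$, the following variable is $\mathbb Q$-tight:*

$$
\Big(\sup_\tau(\|G\|+\|M\|)+|\Lambda_N|\Big)\,\mathbf 1\Big\{\sup_\tau\max_{b<P}G_{bb}\le R_0\Big\}.
$$

*Proof.* By Lemma 6 and Skorokhod representation, it suffices to work along a sequence of environments in which:

- all blocks are good;
- $(H,S,m)$ converges, with a positive definite limit for $H$;
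- (10) holds, and $N\sum c_\ell^2$ is bounded.

Stop the sweep when $\|G\|+\|M\|$ exceeds a fixed $R$. Expectations below are conditional on the environment and on the backward sweep down to layer $\ell+1$. We write $G,M$ for $G^{\ell+1},M^{\ell+1}$, and we form $A$ with $H^\ell_{00}$.

**One step.** By (R1),

$$
g^+=k+g^\perp,\qquad k=u^+(H^+)^{-1}M/\sqrt L, \tag{11}
$$

where $g^\perp$ is uniformly rotated in $(\operatorname{span}u^+)^\perp$.

By (8), the planting corrections are determined by

$$
\Xi^VX=L^{-3/2}\beta g^+\Big(\frac{A}{2\beta^2}+o(1)\Big),\qquad \Xi^Wu=L^{-3/2}v\Big(\frac{A}{2\beta^2}+o(1)\Big). \tag{12}
$$

They have bounded rank and norm $O(L^{-3/2})$, while $\|U_a\|=O(L^{-5/2})$. Substituting $\mathcal W(b)=\mathcal W'-\Xi+U_b$ in (7) gives $g_b=J_b^\top g_b^++o_b$, where

$$
o_b=-\beta W^\top D_b\,\Xi^{V\top}g_b^+-\Xi^{W\top}v_b+O(L^{-5/2}),\qquad |o_b|=O(L^{-3/2}).
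$$

By (R2) and goodness, $\langle v,v\rangle=\beta^2G+o(1)$ in $L^2$. Also $D_bZ_a=X_a+o(1)$. Hence (12) gives

$$
\sqrt L\,\langle u,o\rangle=-L^{-1}A^\top G+o(1/L)\quad\text{in }L^2 .
$$

Let $\Pi$ be the projector onto $\operatorname{span}u^+$. By (R2),

$$
\mathbb E\langle J_b^\top g_b^+,J_c^\top g_c^+\rangle=\langle J_b^\top k_b,J_c^\top k_c\rangle+\big(G-\langle k,k\rangle\big)_{bc}\,\frac{Nt_{bc}-\operatorname{tr}(\Pi J_bJ_c^\top)}{N-n}. \tag{13}
$$

On a good block, the first term is $(1+\kappa)\langle k_b,k_c\rangle+o(1/L)$, and $\operatorname{tr}(\Pi J_bJ_c^\top)=n(1+\kappa)+o(1)$. By (9),

$$
\sqrt L\,\langle u_a,J_b^\top g_b^+\rangle=M_{ab}+\beta\sqrt L\,\langle Ve_{ab},g_b^+\rangle .
$$

These identities and (R2) give, up to $o(1/L)$,

$$
\begin{aligned}
\mathbb EG^\ell_{bc}&=t_{bc}G_{bc}+\frac\kappa L\big(M^\top H^{-1}M-rnG\big)_{bc},\\
\mathbb EM^\ell_{ab}&=M_{ab}+\beta\sum_c\langle Ve_{ab},u_c^+\rangle\big((H^+)^{-1}M\big)_{cb}-\frac1L(A^\top G)_{ab},\\
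\operatorname{Cov}(G^\ell_{bc},G^\ell_{de})&=\frac\kappa N(G_{bd}G_{ce}+G_{be}G_{cd}),\\
\operatorname{Cov}(M^\ell_{ab},M^\ell_{cd})&=\frac{\beta^2L}{N}\langle Ve_{ab},Ve_{cd}\rangle\,G_{bd}.
\end{aligned}\tag{14}
$$

For the third line we used $\|J_bJ_c^\top-J_0J_0^\top\|_F^2\le C\nu_*=o(N)$.

The leading fluctuation of $G^\ell$ is even in $g^\perp$, and that of $M^\ell$ is odd. Their covariance is therefore $o(1/L)$. By (R3), the centered fourth moments are $O(N^{-3/2})$.

**The weight.** Each matrix contributes $N\operatorname{tr}(\Xi^\top\mathcal W')-\frac N2\|\Xi\|_F^2$ to $\Lambda_N$. The second term is $O(L^{-2})$.

By (12), the first term involves $\beta\langle VX,g^+\rangle$ for $V$, and $\langle Z,v\rangle$ for $W$. By (11) and goodness, each of these has mean $(\beta^2M+o(1))/\sqrt L$ and variance $O(1/N)$. So one block contributes a term with mean

$$
NL^{-2}\operatorname{tr}(AH^{-1}M)+o(1/L)
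$$

and variance $O(L^{-2})$. On paths that are not stopped, we conclude that

$$
\Lambda_N=\frac1r\int_0^1\operatorname{tr}(AH^{-1}M)\,d\tau+o_P(1),\qquad K=2\beta^2\int_0^1H_{00}G\,d\tau+o_P(1).
$$

The second identity uses $K=L^{-1}\sum_\ell\big[\beta^2G\circ\langle\phi(p),\phi(p)\rangle+\langle v,v\rangle\circ\langle h,h\rangle\big]$.

**Passing to the limit.** Replace $G^\ell$ by $S_\ell G^\ell$. This turns $t_{bc}$ in (14) into $t_{bc}/t=1+(1+o(1))(t_{bc}-t)$.

The bound on $N\sum c_\ell^2$ makes the summed means and covariances equicontinuous. So the stopped chains are tight, with continuous limits. Approximating their paths by step functions and using (10), we may then replace each $c_\ell$ by its mean from Lemma 5(b).

The functions $\Theta,\Omega,A$ are homogeneous of degree one in $H$. The factors of $S$ therefore cancel, and every limit of $(SG,M)$ solves (5).

**Uniqueness from a positive definite start.** While $\mathsf G\succ0$, the coefficients of (5) are locally Lipschitz in $(\mathsf G,\mathsf M)$.

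The matrix $(\vartheta_{b0}+\vartheta_{c0}-\vartheta_{bc})$ is positive semidefinite, being a multiple of the covariance of Lévy's Brownian motion. By the Schur product theorem,

$$
-\operatorname{tr}\big(\mathsf G^{-1}(\vartheta\circ\mathsf G)\big)\ge-2\sum_b\vartheta_{b0}.
$$

So $\log\det\mathsf G$ has drift bounded below and constant quadratic variation rate. Thus $\mathsf G$ stays positive definite until explosion, and the solution is unique.

**The rank-one start.** Run a second backward sweep $\tilde g$ in the same environment, started from $\tilde g_b^L=w+\sqrt\varepsilon\,w_b$. Here the $w_b$ are orthonormal and orthogonal to $w$ and $u^L$. For fixed $\varepsilon>0$, this sweep converges by the preceding paragraph.

Stop both sweeps when either exceeds $R$. The difference $d=g-\tilde g$ satisfies $d_b=J_b^\top d_b^++o_b-\tilde o_b$, and $\|G-\tilde G\|\le C\max_b|d_b|$. Put

$$
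Y_\ell=S_\ell\sum_b|d_b^\ell|^2+L\,\|\langle u^\ell,d^\ell\rangle\|_F^2 .
$$

The computation of (14), applied to $d$, gives

$$
\mathbb EY_\ell\le\Big(1+\frac CL+C\sum|c_\ell|\Big)Y_{\ell+1}+o(1/L),
$$

where the sum runs over the quantities of Lemma 5(b). The supermartingale maximal inequality yields

$$
\limsup_N\mathbb Q\big(\max_\ell Y_\ell>\sqrt\varepsilon\big)\le C\sqrt\varepsilon .
$$

So the two sweeps give asymptotically equal expectations to Lipschitz local functions as $\varepsilon\downarrow0$. Together with tightness, this shows that the $\varepsilon\downarrow0$ limit exists and equals the limit of the original sweep. This proves (a).

**Proof of (b).** Row $P$ of $A$ vanishes. As long as $G_{bb}\le R_0$ for $b<P$, we therefore have $\|A^\top G\|\le C\sqrt{\operatorname{tr}G}$. By (14), the quantity $S\operatorname{tr}G+\|M\|_F^2$ then satisfies the same inequality as $Y$, with $C$ independent of $R$. It reaches a high level with small probability, and this proves (b). ∎

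## D No Mass Is Lost in the Limit

Lemma 7 and (3) identify the limit on bounded sets. It remains to show that, under $\mathbb P$, the run stays bounded and nondegenerate. We argue by induction over the passes.

Let $\theta^{(c)}$ be the planted network built from passes $0,\dots,c$. Define the *size* of that system as

$$
\sup_\ell\big(\|H^\ell\|+\|(H^\ell)^{-1}\|+\|G^\ell\|+\|M^\ell\|\big)+|\Lambda_N|+\max_{b\le c}\Big[\sup_\ell\Big|\sum_{j<\ell}(t_{bb,j}-1)\Big|+\sum_j(t_{bb,j}-1)^2\Big].
$$

**Proposition 8.** *The following hold for every $c\le P$.*

*(i) $\theta^{(c)}$ is defined with $\mathbb P$-probability tending to one. If $\mathbb Q(\mathcal B_N)\to0$, then $\mathbb P(\theta^{(c)}\in\mathcal B_N)\to0$.*

*(ii) The size is $\mathbb P$-tight.*

The events $\mathcal B_N$ may also depend on the untrained variables.

First, (i) for $c$ and (ii) for $c-1$ imply (ii) for $c$. Indeed, the forward quantities are $\mathbb Q$-tight by Lemmas 5 and 6, and hence $\mathbb P$-tight. The norms $G_{bb}$ with $b<c$ are $\mathbb P$-tight by induction. Lemma 7(b) and (i) control the rest.

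For $c\le1$ we have $\theta^{(c)}=\theta$, so (i) is immediate. It remains to prove (i) for $c\ge2$, assuming the proposition for $c-1$.

### D.1 Stopping the New Pass

Fix $\delta>0$. Let $\mathcal E$ be the event that the system $c-1$ has size at most $R_0$ and that all its blocks are good. Choose $R_0$ so that $\mathbb P(\mathcal E)\ge1-\delta$ for large $N$. On $\mathcal E$, the residuals $\Delta_b$ with $b<c$ are bounded. Constants below may depend on $R_0$.

Let $\sigma(H)$ be the distance from $u_c$ to $\operatorname{span}(u_0,\dots,u_{c-1})$. For parameters $\sigma_0>0$ and $R$, let $\mathcal U$ be the set of $H$ such that:

- the submatrix of the earlier passes and its inverse have norm at most $R_0$;
- $H_{cc}\le R$;
- $\sigma(H)\ge\sigma_0$.

This is a compact set of positive definite matrices.

Let $T$ be the first $\ell$ at which either $H^\ell\notin\mathcal U$ or the planted block $\ell-1$ is not good. Plant pass $c$ only in the blocks $\ell<T$. In the last of these, skip $V$ if $\Phi$ is not within $N^{-1/4}$ of $H$.

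This is a stopped planting in the sense of Appendix A.1. Call the result $\theta'$. Under $\mathbb Q$ we continue the forward sweep of $x_c$ through all blocks, so Lemma 6 applies to it.

### D.2 A Second Moment Bound for the Weight

**Lemma 9.** *We have $\limsup_N\mathbb E_{\mathbb Q}[e^{2\Lambda_N};\mathcal E]\le C_1(R_0,\sigma_0)$, independently of $R$.*

*Proof.* In this proof $o(1)$ terms may depend on $R$, but constants do not.

For each matrix containing pass $c$, the difference between $\theta'$ and $\theta^{(c-1)}$ has the form

$$
L^{-3/2}\sum_{b<c}\lambda_b\,\varpi_b\otimes\hat e .
$$

Here $\hat e$ is the unit vector along the part of $u_c$, or of $X_c$, that is orthogonal to the earlier inputs.

By (8), $\lambda_b$ is the forcing coefficient of pass $c$, minus its regression on those of the earlier passes, divided by the length of that orthogonal part. Pass $0$ has no forcing, and the other regression coefficients are $O(\vartheta_{c0})+o(1)$. Hence

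$$
|\lambda_b|\le C(1+\vartheta_{c0})/\sigma_0 .
$$

The weight of the system $c-1$ is bounded on $\mathcal E$. Expand $\|\theta'\|_F^2-\|\theta^{(c-1)}\|_F^2$ around $\theta'$ and drop the negative square. On $\mathcal E$ this gives

$$
\Lambda_N\le C+\frac{C}{\sigma_0\sqrt L}\sum_{\ell<T-1}(1+\vartheta_{c0}^\ell)\sum_{b<c}\sum_{\omega}\big|\langle g_b^+,\omega\rangle\big| . \tag{15}
$$

Here $\omega$ takes the two values $V\hat e$ and $VD_bW\hat e$, with $\hat e$ belonging to the respective matrix. Both have bounded norm and are fixed by the environment. The omitted last block contributes $o(1)$.

Split $g_b^+=k_b+g_b^\perp$ as in (11). The term $\langle g_b^\perp,\omega\rangle$ is sub-Gaussian at scale $N^{-1/2}$. To control $k_b$, we use the fact that it makes the gradient grow. On a good block with $|g_b^+|^2\le R_0$, identity (13) gives

$$
\mathbb E|J_b^\top g_b^+|^2\ \ge\ t_{bb}\,|g_b^+|^2+\frac\kappa2|k_b|^2-\frac CN . \tag{16}
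$$

This needs no bound on $M$. By (R3), the fluctuation about this conditional mean is sub-Gaussian with variance proxy $C/N$. Also $|g_b|^2=|J_b^\top g_b^+|^2+O(L^{-3/2})$.

Multiply (16) by $\prod_{j<\ell}t_{bb,j}$. This product is fixed by the environment. It is bounded above and below on $\mathcal E$, because the blocks of $\theta'$ and $\theta^{(c-1)}$ differ by $O(L^{-3/2})$. Summing over $\ell<T-1$ and telescoping gives, on $\mathcal E$,

$$
\sum_{\ell<T-1}|k_b^\ell|^2\le C+\mathcal M .
$$

Here $\mathcal M$ is a backward martingale, stopped when some $|g_b^+|^2$ exceeds $R_0$, with total variance proxy at most $C$. So on $\mathcal E$ this sum has all exponential moments, with bounds independent of $R$.

Now apply

$$
\frac{C}{\sigma_0\sqrt L}(1+\vartheta)|k|\le\frac{\varepsilon}{L}(1+\vartheta^2)+C_{\varepsilon,\sigma_0}|k|^2
$$

in (15). Bound the $g^\perp$ terms by successive conditioning, and combine the estimates with Hölder's inequality. For any $\varepsilon>0$, we obtain

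$$
\mathbb E_{\mathbb Q}\big[e^{2\Lambda_N}\mathbf 1_{\mathcal E}\mid\text{environment}\big]\le C_{\varepsilon,\sigma_0}\exp\Big(\frac\varepsilon L\sum_{\ell<T}(\vartheta_{c0}^\ell)^2\Big).
$$

Before $T$ we have $\vartheta_{c0}^2\le RR_0$. So the right side is dominated by a bounded continuous functional of the forward path. Take $\varepsilon=\varepsilon_0$ and apply Lemma 6. ∎

By (3) and Cauchy–Schwarz, for any events $\mathcal B_N$,

$$
\limsup_N\mathbb P\big(\mathcal E,\ \theta'\in\mathcal B_N\big)\le C_1(R_0,\sigma_0)^{1/2}\,\limsup_N\mathbb Q(\mathcal B_N)^{1/2}. \tag{17}
$$

### D.3 The New Feature Stays Away from the Earlier Ones

**Lemma 10.** *There is $\sigma_0>0$, depending on $R_0$ and $\delta$ but not on $R$, such that*

$$
\limsup_N\mathbb P\big(\mathcal E,\ T\le L,\ \sigma(H^T)<\sigma_0\big)\le C_2\delta ,
$$

*where $C_2$ is an absolute constant.*

*Proof.* We work under $\mathbb P$, in the true order of computation. Let $d_\ell$ be the distance from $u_c^\ell$ to the span of all $u_a^\ell$ and $g_a^\ell$ with $a<c$. Then $d_\ell\le\sigma(H^\ell)$.

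The vector $Ex_c$ has a Gaussian component independent of the earlier passes, because the inputs are linearly independent. So $d_0$ exceeds a positive constant with probability tending to one.

Condition on the Gaussian weights and on the earlier passes. This determines $\mathcal E$ and the weights $W=W(c)$, $V=V(c)$ used by pass $c$. Their norms are at most $4$ on $\mathcal E$.

**One step.** Let $\ell<T$ and $d=d_\ell$. By (R1), the input of the block is $u_c=k+d\xi$. Here $k$ is known, and $\xi$ is a uniform unit vector in a subspace of bounded codimension. Thus

$$
Lp_c=z+d\,W\xi
$$

for a known vector $z$. Define

$$
J_*=\alpha I+\beta V\operatorname{diag}(\phi'(z))W,\qquad t_*=\operatorname{tr}(J_*J_*^\top)/N,\qquad q=\sum_i(1+z_i^2)^{-1}.
$$

Let $\Pi^\perp$ project away from the earlier vectors at the output of the block. Then $d_{\ell+1}=|F(\xi)|$, where

$$
F(\xi)=F(0)+d\,\Pi^\perp J_*\xi+\beta\,\Pi^\perp V\rho,\qquad |\rho_i|\le\sqrt2\,d\,|(W\xi)_i|\,\mathbf 1\{|z_i|\le d|(W\xi)_i|\}.
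$$

Suppose first that $d\le1$. The indicator is then at most $(1+(W\xi)_i^2)/(1+z_i^2)$. The coordinates of $W\xi$ and of $V^\top\Pi^\perp J_*\xi$ have bounded fourth moments. Therefore

$$
\mathbb E|F|^2\ge\mathbb E|F-\mathbb EF|^2\ge d^2\,\mathbb E|\Pi^\perp J_*\xi|^2+2\beta d\,\mathbb E\langle V^\top\Pi^\perp J_*\xi,\rho\rangle\ge d^2\Big(t_*-\frac{C(1+q)}N\Big).
$$

The ratio $Y=d_{\ell+1}/d_\ell$ is a $C$-Lipschitz function of $\xi$. By (R3), $Y-\mathbb EY$ is sub-Gaussian with variance proxy $C/N$. Enlarging $C$, we obtain

$$
\mathbb EY\ge1+\frac x2-\frac{x^2}2,\qquad x=t_*-1-\frac{C(1+q)}N . \tag{18}
$$

We also have

$$
\mathbb E\,\nu_c\ge q/C,\qquad \mathbb E|t_{cc}-t_*|\le Cq/N . \tag{19}
$$

The first inequality is Jensen's. The second follows by counting the gates that differ from $\phi'(z)$.

For $1<d\le\sqrt R$, the same bounds hold with constants depending on $R$.

**Summing the errors.** The true and planted blocks differ by $O(L^{-3/2})$. By Lemma 6 and (17), the following hold on $\mathcal E$ outside an event of vanishing probability:

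- all blocks before $T$ are good;
- $N^{-1}\sum_{\ell<T}\nu_{c,\ell}\le C$;
- the partial sums of $t_{cc}-t$ before $T$ are $o(1)$.

Here $C$ depends only on $R_0$, since $|h_c|^2\ge1/(2R_0)$ before $T$. By the definition of $\mathcal E$, the partial sums of $t_{cc}-1$ and the sum of its squares are then also bounded in terms of $R_0$.

For adapted variables $X_\ell\in[0,1]$, the process

$$
\exp\sum_\ell\big(\tfrac12\mathbb E[X_\ell\mid\text{past}]-X_\ell\big)
$$

is a supermartingale. Apply this to $\nu_{c,\ell}/N$ over the steps with $\ell<T$ and $d_\ell\le1$. By (19), the sum of $q/N$ over these steps is at most $C_\delta$, outside probability $\delta$.

Markov's and Doob's inequalities then bound three further quantities over the same steps:

- the sum of $|t_{cc}-t_*|$;
- the partial sums of $Y-\mathbb EY$;
- the sum of $(Y-\mathbb EY)^2$.

Each is at most $C_\delta$ outside probability $2\delta$. None of these constants depends on $R$ or $\sigma_0$.

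Finally, with probability tending to one, $|(W\xi)_i|\le\log N$ for all $i$ and $\ell$. Then $q$ and the number of changed gates are at most $C_R\nu_c\log^2N=o(N)$. So $x$ and $Y-\mathbb EY$ tend to zero uniformly. In particular, $Y\ge1/2$ at every step before $T$, including the steps with $d>1$.

Apply $\log(1+y)\ge y-y^2$, valid for $|y|\le1/2$, to the lower bound on $Y$ from (18). Over any interval of steps with $d_\ell\le1$, the value of $\log d_\ell$ falls by at most $C'_\delta$. Hence

$$
d_T\ge\tfrac12\min(d_0,1)\,e^{-C'_\delta}.
$$

Choose $\sigma_0$ below this bound. ∎

### D.4 Completing the Induction

Choose $\sigma_0$ by Lemma 10. By (17) and Lemma 6, we can then choose $R$ so that stopping because $H_{cc}>R$ has probability at most $\delta$ on $\mathcal E$. This is possible because $C_1$ does not depend on $R$.

By (17) again, stopping at a block that is not good has vanishing probability on $\mathcal E$. So no stopping occurs, and $\theta'=\theta^{(c)}$, outside probability $(C_2+2)\delta+o(1)$.

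If $\mathbb Q(\mathcal B_N)\to0$, then (17) gives

$$
\limsup_N\mathbb P(\theta^{(c)}\in\mathcal B_N)\le(C_2+2)\delta .
$$

Since $\delta$ is arbitrary, Proposition 8 follows. ∎

## E Final Results

### E.1 Proof of Theorem 2

Let $F\ge0$ be a bounded continuous function of the order parameters. Let $\psi_R\uparrow1$ be continuous cutoffs that vanish when $\sup_\tau(\|G\|+\|M\|)+|\Lambda_N|\ge R$.

The function $F\psi_Re^{\Lambda_N}$ is local. By (3), Proposition 8(i) and Lemma 7(a),

$$
\mathbb E_{\mathbb P}[F\psi_R]=\mathbb E_{\mathbb Q}[F\psi_Re^{\Lambda_N}]+o(1)\longrightarrow\mathbb E_{\mathsf Q}[F\psi_Re^{\Lambda}].
$$

By Proposition 8(ii), $\limsup_N\mathbb E_{\mathbb P}[1-\psi_R]\to0$ as $R\to\infty$. Monotone convergence now gives $\mathbb E_{\mathbb P}F\to\mathbb E_{\mathsf P}F$. Taking $F=1$ shows that $\mathsf P$ has mass one.

The argument applies unchanged to convergent sequences of hyperparameters. It also gives joint convergence with $S$. ∎

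### E.2 Proof of Corollary 4

By Theorem 2, $\mathcal J_{N,L}(\lambda_N)\to\mathcal J_r(\lambda)$ whenever $\lambda_N\to\lambda$. On a compact set, this implies uniform convergence and continuity of the limit. The excess risk of the transferred hyperparameters is at most

$$
2\sup_\lambda|\mathcal J_{N,L}-\mathcal J_{N',L'}|+o(1)\to0 .
$$

∎

### E.3 Proof of Proposition 3

Pass $1$ uses the initial weights. Moreover, $S_\ell$ changes by $o_P(1)$ if it is computed from those weights. So the $\mathsf P$-law of $(S,\mathsf f_1,\mathsf G_{11})$ does not depend on $y_1$. Also $\mathsf G_{11}$ stays positive, by (5).

It therefore suffices to show that $\mathsf P(\mathcal A)\to0$ for each event

$$
\mathcal A=\big\{\|\mathsf H^{\pm1}\|,\ S^{\pm1},\ \mathsf G_{11}^{\pm1}\le R\text{ on }[0,1],\quad |\mathsf f_1|\le R\big\}.
$$

Put $\lambda=|y_1|$ and $I=\int_0^1\sum_a\mathsf M_{a1}^2\,d\tau$. On $\mathcal A$, for large $\lambda$, the only nonzero entry $A_{12}$ has constant sign and size comparable to $\lambda$. So $\Lambda\le C\lambda\sqrt I$.

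Since $\vartheta_{11}=0$, the equation for $\mathsf G_{11}$ bounds $I$ by a constant plus a martingale with bounded quadratic variation. Hence

$$
\mathsf Q(\mathcal A,\ I>x)\le Ce^{-cx^2}.
$$

Next, integrate the equation for $\mathsf M_{21}$ between a point of $[0,\frac13]$ and a point of $[\frac23,1]$. Averaging over both points gives

$$
c\lambda\le C\sqrt I+2\sup|\mathsf N_{21}| .
$$

On $\mathcal A$, the quadratic variation of $\mathsf N_{21}$ is bounded. For small $\delta$, we therefore have

$$
\mathsf Q(\mathcal A,\ I\le\delta\lambda^2)\le Ce^{-c'\lambda^2},
$$

with $c'$ independent of $\delta$. Consequently,

$$
\mathsf P(\mathcal A)\le Ce^{(C\sqrt\delta-c')\lambda^2}+\mathbb E_{\mathsf Q}\big[e^{CI/\sqrt\delta};\ \mathcal A,\ I>\delta\lambda^2\big].
$$

Fix $\delta$ with $C\sqrt\delta<c'$. Both terms then tend to zero as $\lambda\to\infty$. ∎
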